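# Do the full conditional distributions define a functional conditional autoregressive model?

Claude

*Autonomous unpublished manuscript*

## Abstract

A functional conditional autoregressive model prescribes a Gaussian law for the curve at each location given all other curves. For vector-valued data, classical theorems turn such a prescription into a unique Markov random field. We determine what survives for curves when neighbors act through bounded operators. First, we give a necessary and sufficient condition for a joint law to exist, and we describe all joint laws without any moment or density assumption. Uniqueness holds for scalar and integral-operator dependence. It can nevertheless fail on two locations, for every injective conditional covariance and arbitrarily close to independence. For an explicit model with Brownian bridge conditionals, we find the exact thresholds for uniqueness and for existence. Second, we show that the Hammersley–Clifford theorem fails as completely as it can. On every connected graph there is a model with a unique joint law in which two curves are conditionally independent only when all neighbors of one of them are conditioned on. In every other case their conditional correlation can be made arbitrarily close to one. For spatially homogeneous models, by contrast, uniqueness implies the global Markov property.

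## 1 Introduction

Conditional autoregressive (CAR) models describe areal data one location at a time (cf. Besag, 1974). Three classical facts justify this practice for vector-valued observations. Symmetry and positive definiteness guarantee that a joint law exists (Mardia, 1988). The full conditional distributions determine that law (Brook, 1964). Finally, by the Hammersley–Clifford theorem, regions separated in the neighborhood graph are conditionally independent given the separating set (cf. Lauritzen, 1996).

Kim (2026) recently introduced functional CAR (FCAR) models, whose full conditional distributions are Gaussian measures on a Hilbert space of curves. Unlike the models of Zhang et al. (2016), they involve no truncation at the modeling stage. Kim treats scalar dependence parameters and proposes dependence operators, as used by Hoshino (2024) in simultaneous autoregressions, as an extension.

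Without truncation, however, the proofs of all three classical facts are lost. They use a positive joint density, whereas Gaussian measures on a Hilbert space with different means are typically mutually singular. The goal of this paper is to decide whether the facts themselves are lost: do the full conditional distributions define an FCAR model, and is that model a Markov random field?

We solve the existence and uniqueness problems for arbitrary bounded dependence operators (Theorem 1). The classical theory survives for scalar dependence and its compact perturbations (Corollary 1). Beyond this class, a finite graph can exhibit a phase transition, even under arbitrarily weak dependence (Theorems 2 and 3). We then give conditions for the global Markov property (Theorem 4). Our main negative result is that even a uniquely determined model need not have any conditional independence beyond those written into its definition (Theorem 5).

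The closest earlier work concerns infinitely many scalar variables. The form of Theorem 1(b) parallels the description of Gaussian Gibbs measures on infinite lattices (Künsch, 1979; Dobrushin, 1980; Georgii, 1988, Chapter 13). The limit in its proof is the one used for invariant measures of Ornstein–Uhlenbeck processes (Da Prato and Zabczyk, 1992, Chapter 11). Theorems 2 and 3 exploit the fact that a symmetrizable operator can have more spectrum than its symmetric version (cf. Dieudonné, 1961; Hatano and Nelson, 1996).

On infinite lattices, extremal spin systems without the global Markov property were constructed by von Weizsäcker (1980), Kessler (1985) and Israel (1986). We borrow the idea that conditioning on a separating set can create a phase transition. Theorem 5 achieves this on any prescribed finite graph, with linear Gaussian conditionals and a unique joint law, and for all nonlocal independence statements at once. To our knowledge, none of these questions has been studied for FCAR models.

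## 2 Functional conditional autoregressive models

Let $\mathbb H$ be an infinite-dimensional separable real Hilbert space, such as $\mathcal L_2[0,1]$. The locations $1,\dots,n$, with $n\ge2$, form a connected graph. Its neighborhoods are $N_i$, its adjacency matrix is $\mathbf W=[w_{ij}]$, and $\omega_1$ is the largest eigenvalue of $\mathbf W$. With $Y_i$ denoting the curve at location $i$, we consider the specification

$$
Y_i\mid Y_{-i}\sim\mathsf{Gaussian}\Big(\sum_{j\in N_i}B_{ij}Y_j,\ \Gamma_i\Big),\qquad i=1,\dots,n. \tag{1}
$$

The $B_{ij}$ are bounded operators, and the $\Gamma_i$ are injective trace-class covariance operators. Each conditional law thus has full support and depends continuously on the neighboring curves. Centering functions can be added by a translation. The model of Kim (2026) has $B_{ij}=\eta_{ij}I$.

A Borel probability measure on $\mathbb H^n$ is *compatible* if it satisfies (1). Put $B_{ij}=0$ for $j\notin N_i$, and define the following operators on $\mathbb H^n$:

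$$
L=I-[B_{ij}],\qquad D=\operatorname{diag}(\Gamma_1,\dots,\Gamma_n),\qquad Q=LD,\qquad R=I-L/n.
$$

The conditionally centered data are $Z=LY$. The operator $R$ gives the mean effect of one Gibbs update at a uniformly chosen location.

We call the model *homogeneous* if $\Gamma_i=\Gamma$ and $B_{ij}=w_{ij}B$ for a single operator $B$. The eigenpairs of $\Gamma$ are denoted by $(\lambda_k,\phi_k)_{k\ge1}$.

## 3 Existence and uniqueness

We use the following conditions.

- **(C1)** $Q$ is self-adjoint, i.e., $B_{ij}\Gamma_j=\Gamma_iB_{ji}^*$ for all $i,j$.
- **(C2)** $Q$ is non-negative definite.
- **(C3)** $\sum_{m\ge0}\operatorname{tr}(R^mD)<\infty$.

Conditions (C1) and (C2) correspond to Mardia's conditions, and they make every $R^mD$ non-negative definite. Condition (C3) is a transience condition. It does not follow from positive definiteness of $Q$: it fails on two locations when $B\phi_k=(1-\lambda_k)\phi_k$ and all $\lambda_k<1$.

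**Theorem 1.**

(a) *A compatible law exists if and only if (C1)–(C3) hold.*

(b) *In that case, let $\Sigma=n^{-1}\sum_{m\ge0}R^mD$. The compatible laws are exactly the laws of*

$$
Y=Y^0+h,
$$

*where $Y^0\sim\mathsf{Gaussian}(0,\Sigma)$ and $h$ is an independent random element of $\ker L$ with arbitrary distribution. Moreover, $R^mY\to h$ in probability. In particular, the compatible law is unique if and only if $L$ is injective.*

We call $\mathsf{Gaussian}(0,\Sigma)$ the *minimal law*. Its translates by different elements of $\ker L$ are mutually singular, since $h$ can be recovered from $Y$. Mixing these translates gives compatible laws that are not Gaussian and need not have a mean. The conditionally centered data have law $\mathsf{Gaussian}(0,Q)$ in every case, so no procedure based only on $Z$ can distinguish the compatible laws.

**Corollary 1.** *Suppose that $L$ is a Fredholm operator.*

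(a) *If a compatible law exists, then $\dim\ker L$ equals the index of $L$.*

(b) *If the index is zero, a compatible law exists if and only if $Q$ is self-adjoint and positive definite. It is then unique and equals $\mathsf{Gaussian}(0,L^{-1}D)$.*

The index is zero when $B_{ij}=\eta_{ij}I+K_{ij}$, where the $K_{ij}$ are compact and $\mathbf I_n-\mathbf H$ is invertible, with $\mathbf H=[\eta_{ij}]$. This covers integral operators with square-integrable kernels.

**Remark 1.** For scalar dependence, the covariance has blocks $\{(\mathbf I_n-\mathbf H)^{-1}\}_{ij}\Gamma_j$. Proposition 1 of Kim (2026) displays these blocks summed over $i$. They must be kept separate, since a block-diagonal covariance would make the curves independent.

**Remark 2.** Assume (C1)–(C3), and truncate the model to the first $p$ eigenfunctions of each $\Gamma_i$. The resulting multivariate CAR model has a unique law, and its covariance increases to $\Sigma$ in trace norm as $p\to\infty$ (Section S1). Truncation therefore always selects the minimal law.

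We next show that the other laws do occur.

**Theorem 2.** *Let $\lambda_k=\lambda_1k^{-b}$ with $b>1$, and put $\theta=2^{b/2}$. Consider the homogeneous model with*

$$
B\phi_k=\eta(\theta\phi_{k/2}+\theta^{-1}\phi_{2k}), \tag{2}
$$

*where $\phi_{k/2}=0$ for odd $k$. Put $\rho=2|\eta|\omega_1$ and $\rho_c=2/(\theta+\theta^{-1})$.*

(a) *If $\rho\le\rho_c$, there is exactly one compatible law.*

(b) *If $\rho_c<\rho\le1$, compatible laws exist and $\ker L$ is infinite-dimensional.*

(c) *If $\rho>1$, there is no compatible law.*

For the Brownian bridge, $b=2$ and $\rho_c=4/5$. Extending $f$ to an odd function of period two, the operator (2) becomes

$$
(Bf)(t)=\eta\{f(t/2)-f(1-t/2)+\tfrac12f(2t)\}.
$$

For example, take two locations and $\eta=12/25$. The Weierstrass-type function

$$
f(t)=\sum_{j\ge0}2^{-j}\{(4/3)^{j+1}-(3/4)^{j+1}\}\sin(2^j\pi t)
$$

satisfies $Bf=f$. Adding the same independent random multiple of $f$ to both curves leaves both conditional distributions unchanged. This function is Hölder continuous of order $\log_2(3/2)>1/2$, so it is smoother than a Brownian path.

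The threshold $\rho_c$ tends to zero as $b\to\infty$, which suggests that strong dependence is not needed. The next theorem confirms this.

**Theorem 3.** *For every injective covariance operator $\Gamma$ and every $\varepsilon>0$, there is a homogeneous model with $\omega_1\|B\|\le1+\varepsilon$ that has infinitely many mutually singular compatible laws. It can be chosen so that its minimal law is within $\varepsilon$, in total variation, of the law of $n$ independent $\mathsf{Gaussian}(0,\Gamma)$ curves.*

The constant one is sharp, because $\omega_1\|B\|<1$ makes $L$ invertible.

## 4 Markov properties

Every compatible law is locally Markov: for distinct $i,j\notin S$,

$$
N_i\subset S\ \text{ or }\ N_j\subset S\quad\Longrightarrow\quad Y_i\perp\!\!\!\perp Y_j\mid Y_S. \tag{3}
$$

A law is *globally Markov* if $Y_A\perp\!\!\!\perp Y_C\mid Y_S$ whenever $S$ separates $A$ from $C$ in the graph.

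**Theorem 4.** *Assume (C1)–(C3). The minimal law is globally Markov in each of the following cases.*

(a) *$Q\ge cD$ for some $c>0$. This holds whenever $L$ is invertible.*

(b) *The model is homogeneous.*

Thus all three classical facts hold in the setting of Corollary 1(b). In homogeneous models, uniqueness implies the global Markov property. Without homogeneity this implication fails, and nothing beyond (3) remains.

**Theorem 5.** *Let $\Gamma$ have eigenvalues $\lambda_k\asymp k^{-b}$ for some $b>1$, and let $r_0\in(0,1)$. On every finite connected graph there are bounded operators $B_{ij}$ such that (1), with $\Gamma_i=\Gamma$, has exactly one compatible law. This law is Gaussian, and for all distinct $i,j\notin S$,*

$$
Y_i\perp\!\!\!\perp Y_j\mid Y_S\quad\Longleftrightarrow\quad N_i\subset S\ \text{ or }\ N_j\subset S.
$$

*In every other case, some scores $\langle Y_i,\phi_k\rangle$ and $\langle Y_j,\phi_l\rangle$ have conditional correlation greater than $r_0$ given $Y_S$.*

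Two curves at opposite ends of a map can therefore be almost perfectly correlated, given every other curve except one neighbor of each. Pairwise conditional independence, which is used to define functional graphical models (cf. Qiao et al., 2019), recovers the graph exactly in this example. Every truncation in Remark 2 is globally Markov as well. Neither check detects the failure.

The construction spreads an interaction between $i$ and $j$ over a telescoping series. Every term of the series cancels from the full conditional distributions, but the interaction persists in the limit.

**Corollary 2.** *On a finite connected graph, every model (1) with a unique compatible law is globally Markov if and only if the graph has no two disjoint edges without an edge between them.*

These are the graphs on which the local Markov property implies the global one for arbitrary distributions (Matúš, 1992). In this respect, Gaussian conditionals with full support and a unique joint law give no improvement.

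**Remark 3.** Minimality is needed in Theorem 4. Take model (2) on the path with five locations, with $b=4$ and $\eta=1/4$. There is a nonzero $f$ with $Bf=f$. Hence $Y^0+\xi(f,f,0,-f,-f)$ is compatible for an independent standard normal $\xi$. Each of $Y_1$ and $Y_5$ determines $\xi$ (Section S2), while $Y_3$ is independent of $\xi$. So $Y_1$ and $Y_5$ are dependent given $Y_3$.

## 5 Conclusion

FCAR models with scalar or compact dependence are well defined by their full conditional distributions. For general operators, the specification needs a rule for selecting a joint law, and the minimal law is the natural choice. Even a unique law need not have the separation properties that its graph suggests.

Our results concern bounded dependence operators. Conditional means that are only measurable linear maps are not covered. It also remains open whether Theorem 5 holds for every injective $\Gamma$, without polynomial eigenvalue decay.

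## Supplementary material

Write $[s,t]=\langle Ds,t\rangle$, and let $\mathbb K$ be the completion of $\mathbb H^n$ in this inner product. The subspaces of $\mathbb H^n$ and $\mathbb K$ supported on a set $A$ of locations are $\mathbb H_A$ and $\mathbb K_A$. We use two classical results.

- **Sazonov (1958).** A positive definite function $\psi$ on a separable Hilbert space with $\psi(0)=1$ is the characteristic functional of a Borel probability measure if and only if it is continuous in the topology generated by the seminorms $\langle Gt,t\rangle^{1/2}$, where $G\ge0$ is of trace class.
- **Krein–Lax theorem (Lax, 1954).** A bounded operator that is symmetric for a second, continuous inner product is also bounded for that inner product.

### S1 Proofs of Theorem 1 and Corollary 1

**Lemma S1.** *A law with characteristic functional $\varphi$ is compatible if and only if (C1) holds and*

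$$
\varphi(t+L^*s)=\varphi(t)\exp\{-[t,s]-\tfrac12[L^*s,s]\}\qquad\text{for all }s,t\in\mathbb H^n. \tag{S1}
$$

*In particular, $\mathsf{Gaussian}(0,\Sigma')$ is compatible whenever $L\Sigma'=D$.*

*Proof.* The condition at $i$ says that $Z_i$ is $\mathsf{Gaussian}(0,\Gamma_i)$ and independent of $Y_{-i}$. Equivalently,

$$
\varphi(r+L^*s)=\varphi(r)e^{-[s,s]/2}\qquad\text{whenever }s\in\mathbb H_{\{i\}}\text{ and }r_i=0.
$$

The diagonal blocks of $L^*$ are identities. Hence every $t$ can be written as $r+L^*s'$, where $r_i=0$ and $s'$ is the $i$th component of $t$. The condition at $i$ is therefore equivalent to (S1) for all $t$ and all $s\in\mathbb H_{\{i\}}$.

For $s\in\mathbb H_{\{i\}}$ and $s'\in\mathbb H_{\{j\}}$, compute $\varphi(L^*s+L^*s')$ in both orders. This gives $[L^*s,s']=[L^*s',s]$, which is (C1). Applying the single-location identities successively then gives (S1) for all $s$. The converse is immediate.

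If $L\Sigma'=D$, then $Q=L\Sigma'L^*$ is self-adjoint. Expanding $\langle\Sigma'(t+L^*s),t+L^*s\rangle$ gives (S1). ∎

Assume (C1) and (C2). The diagonal blocks of $Q$ are the $\Gamma_i$, so the Cauchy–Schwarz inequality gives $0\le Q\le nD$. Hence $L^*$ extends to a self-adjoint operator $T$ on $\mathbb K$ with $0\le T\le n$. Since $RD=DR^*$,

$$
\langle R^mDt,t\rangle=[(I-T/n)^mt,t]\ge0.
$$

Put $\Sigma_m=n^{-1}\sum_{k<m}R^kD$. The spectral theorem gives

$$
\lim_m\langle\Sigma_mt,t\rangle=[T^{-1}t,t]=\sup_{s\in\mathbb H^n}\{2[t,s]-[Ts,s]\}\in[0,\infty], \tag{S2}
$$

where the middle expression denotes the spectral integral of $1/x$. Thus (C3) says that these numbers are summable over an orthonormal basis of $\mathbb H^n$. In that case $\ker T$ is orthogonal to the dense subspace $\mathbb H^n$, so $T$ is injective.

*Proof of Theorem 1.* Suppose that (C1)–(C3) hold. Then $L\Sigma_m=D-R^mD\to D$, so $L\Sigma=D$. By Lemma S1, the minimal law is compatible. Adding an independent $h\in\ker L$ multiplies $\varphi$ by a factor invariant under $t\mapsto t+L^*s$, which preserves (S1).

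Conversely, let $Y$ have a compatible law. Lemma S1 gives (C1). Taking $t=0$ in (S1) and using $|\varphi|\le1$ gives (C2). Now take $s=-n^{-1}\sum_{k<m}R^{*k}t$, for which $t+L^*s=R^{*m}t$. Then (S1) becomes

$$
\varphi(t)=\varphi(R^{*m}t)\exp\{-\tfrac12\langle\Sigma_{2m}t,t\rangle\}. \tag{S3}
$$

Let $P$ be an orthogonal projection of finite rank, and let $g$ be a standard Gaussian vector in its range. By (S3),

$$
\mathsf Ee^{-\|Y\|^2/2}\le\mathsf Ee^{-\|PY\|^2/2}=\mathsf E\varphi(g)
\le\det(I+P\Sigma_{2m}P)^{-1/2}\le(1+\operatorname{tr}P\Sigma_{2m}P)^{-1/2}.
$$

The left side is positive and does not depend on $P$ or $m$. This proves (C3).

By (S3), the function

$$
\psi(t)=\varphi(t)e^{\langle\Sigma t,t\rangle/2}=\lim_m\varphi(R^{*m}t)
$$

is positive definite. The first expression shows that it is continuous in Sazonov's topology. It is therefore the characteristic functional of a random element $h$, and $Y$ has the law of $Y^0+h$ with independent summands. Both $Y$ and $Y^0$ satisfy (S1), so $\psi(L^*s)=1$ for all $s$. Hence $Lh=0$ almost surely.

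Finally, $R^mh=h$, while $R^mY^0$ has covariance $\Sigma-\Sigma_{2m}$, whose trace tends to zero. ∎

*Proof of Corollary 1.* If a compatible law exists, then $\Sigma L^*=D$. Thus $L^*$ is injective, which proves (a). It also follows that $Q=DL^*$ is injective, and hence positive definite.

Conversely, suppose that the index is zero and that $Q$ is self-adjoint and positive definite. Then $L^*$ is injective, so $L$ is invertible. The operator $L^{-1}D=L^{-1}Q(L^{-1})^*$ is a trace-class covariance. Lemma S1 and Theorem 1 complete the proof. ∎

For Remark 2, let $P_p$ be the projection onto the retained eigenfunctions. It commutes with $D$, and $P_pQP_p$ is positive definite on its range. The truncated covariance is $DP_p(P_pQP_p)^{-1}P_pD$. Its quadratic form is the supremum in (S2) restricted to the range of $P_p$. These forms increase to that of $\Sigma$, and monotone convergence gives convergence in trace norm.

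### S2 Proofs of Theorems 2 and 3

In a homogeneous model satisfying (C1), let $\bar B$ be the symmetric matrix with entries

$$
\bar B_{kl}=\langle B\Gamma\phi_k,\phi_l\rangle/\sqrt{\lambda_k\lambda_l}.
$$

The vectors $\lambda_k^{-1/2}\phi_k$, placed at each location, form an orthonormal basis of $\mathbb K$. In this basis, the form $\langle Qs,s\rangle$ has matrix $T=I-\mathbf W\otimes\bar B$. We diagonalize $\mathbf W$, whose eigenvalues $\omega$ satisfy $|\omega|\le\omega_1$.

*Proof of Theorem 2.* Since $\lambda_k=\theta^2\lambda_{2k}$, (C1) holds. The indices split into chains $\{m2^j:j\ge0\}$ with $m$ odd. On each chain $\bar B=\eta J$, where $J$ is the adjacency matrix of the half-line and has spectrum $[-2,2]$. Thus (C2) holds exactly when $\rho\le1$, which proves (c).

Suppose that $\rho\le1$. The spectral measure of $J$ at each basis vector is symmetric and has no atoms, so

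$$
\{(I-\omega\eta J)^{-1}\}_{jj}\le\sum_{l\ge0}2^{-l}(J^l)_{jj}=2(j+1). \tag{S4}
$$

The last sum is the Green function of simple random walk killed at $-1$. By (S2),

$$
\operatorname{tr}\Sigma\le2n\sum_k\lambda_k(1+\log_2k)<\infty,
$$

so compatible laws exist.

It remains to solve $\omega Bf=f$, for which we may assume $\omega\eta\ne0$. On one chain, write $\langle f,\phi_{m2^j}\rangle=\theta^{-j}u_j$. The equation becomes

$$
\omega\eta(u_{j-1}+u_{j+1})=u_j,\qquad u_{-1}=0.
$$

Define $z\ge1$ by $z+z^{-1}=1/|\omega\eta|$. Up to a constant and the factor $\{\operatorname{sgn}(\omega\eta)\}^j$, the solution is $z^{j+1}-z^{-j-1}$ if $z>1$, and $j+1$ if $z=1$. It defines an element of $\mathbb H$ exactly when $z<\theta$.

This occurs for some $\omega$ exactly when $\omega_1|\eta|(\theta+\theta^{-1})>1$, that is, when $\rho>\rho_c$. Each of the infinitely many chains then contributes to $\ker L$. ∎

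In Remark 3, $\omega_1=\sqrt3$, so $\rho<1$. The vector $(1,1,0,-1,-1)$ has eigenvalue $\omega=1$, for which $z=2+\sqrt3<\theta=4$. Take $f$ on the chain $m=1$. By (S4), the ratio $\langle Y_1^0,\phi_{2^j}\rangle/\langle f,\phi_{2^j}\rangle$ has variance $O(jz^{-2j})$. Hence $Y_1$ determines $\xi$, and so does $Y_5$.

*Proof of Theorem 3.* Fix $\tau$ with $1<\omega_1\tau<1+\varepsilon$. Since $\lambda_k\to0$, we can choose eigenpairs $(\mu_j,\psi_j)_{j\ge1}$ of $\Gamma$ whose ratios $r_j=\mu_{j+1}/\mu_j$ have an arbitrarily small sum $\delta$. Put

$$
B\psi_j=\tau(\psi_{j-1}+r_j\psi_{j+1}),\qquad\psi_0=0,
$$

and let $B$ vanish on the remaining eigenfunctions. Then (C1) holds, $\|B\|\le\tau(1+\delta)$, and $\|\bar B\|_{\rm HS}^2=2\tau^2\delta$. For small $\delta$, we have $\omega_1\|B\|\le1+\varepsilon$ and $\|\mathbf W\otimes\bar B\|\le1/2$. Thus $T\ge1/2$, and (C2) and (C3) follow from (S2).

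Let $U$ be the backward shift on the closed span of the $\psi_j$. On that span, $I-\omega_1B$ is a compact perturbation of $I-\omega_1\tau U$, which has index one. Hence $\ker L\ne\{0\}$.

The standardized scores have covariance $T^{-1}$ under the minimal law and covariance $I$ under independence. If $a_l$ are the eigenvalues of $\mathbf W\otimes\bar B$, the Kullback–Leibler divergence is

$$
\frac12\sum_l\Big\{\frac{a_l}{1-a_l}+\log(1-a_l)\Big\}\le\sum_la_l^2=2\tau^2\delta\|\mathbf W\|_{\rm F}^2.
$$

Pinsker's inequality completes the proof. ∎

### S3 Proof of Theorem 4

If $L$ is invertible, then $(L^*)^{-1}$ is bounded and symmetric for $[\cdot,\cdot]$. By the Krein–Lax theorem, $T$ has a bounded inverse. Hence $Q\ge cD$ for some $c>0$.

In either case of the theorem, give $\mathbb D=\operatorname{ran}T^{1/2}$ the inner product $(t,t')=[T^{-1/2}t,T^{-1/2}t']$. Then $T^{1/2}:\mathbb K\to\mathbb D$ is unitary. By (S2), the map $t\mapsto\langle Y^0,t\rangle$ is an isometry from $\mathbb H^n\subset\mathbb D$ into the square-integrable random variables. Let $\mathcal H_S$ be the closure of $\mathbb H_S$ in $\mathbb D$.

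It suffices to consider partitions $(A,S,C)$ of the locations with no edge between $A$ and $C$. By Gaussianity, we must show that the projection of each $t\in\mathbb H_A$ onto $\mathcal H_{S\cup C}$ lies in $\mathcal H_S$.

We first construct orthogonal projections $\Pi_l$ on $\mathbb K$ with three properties:

1. They commute with $T$ and with the coordinate projections, and they converge strongly to $I$ on $\mathbb D$.
2. $T$ is bounded below on $\Pi_l\mathbb K$.
3. $\Pi_l\mathbb K_S\subset\mathcal H_S$.

In case (a), take $\Pi_l=I$.

In case (b), $T=I-\mathbf W\otimes\bar B$ is non-negative and injective. The spectral measure of $\bar B$ is therefore carried by $\{a:\mathbf I_n-a\mathbf W>0\}$. Let $\Pi_l$ be the spectral projection of $I\otimes\bar B$ for the set $\{a:\mathbf I_n-a\mathbf W\ge l^{-1}\mathbf I_n\}$. Properties 1 and 2 follow.

The operator $I\otimes\bar B$ is bounded and self-adjoint on $\mathbb D$, and it acts on $\mathbb H_S$ by applying $B^*$ to each coordinate. It thus leaves $\mathcal H_S$ invariant, and so do its spectral projections. Hence $\Pi_l\mathbb H_S\subset\mathcal H_S$. The two norms are equivalent on $\Pi_l\mathbb K$, so taking closures gives property 3.

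Now let $t\in\mathbb H_A$. By property 2, there is $u\in\Pi_l\mathbb K_A$ such that $Tu$ and $\Pi_lt$ agree on $A$. Both vanish on $C$. Therefore

$$
\Pi_lt=Tu+v,\qquad v\in\Pi_l\mathbb K_S\subset\mathcal H_S.
$$

For $t'\in\mathbb H_{S\cup C}$, we have $(Tu,t')=[u,t']=0$. The projection of $\Pi_lt$ onto $\mathcal H_{S\cup C}$ is thus $v\in\mathcal H_S$. Letting $l\to\infty$ proves the theorem. ∎

### S4 Proofs of Theorem 5 and Corollary 2

Fix $r\in(r_0,1)$ and put

$$
K=\begin{pmatrix}1&-r\\-r&1\end{pmatrix}.
$$

A Gaussian pair with precision $K$ has correlation $r$. We construct a finite collection of independent families of scalar Gaussian variables, and then use those variables as scores.

**Step 1: one family.** Fix distinct nonadjacent locations $i,j$, and neighbors $i'\in N_i$ and $j'\in N_j$. Choose a shortest path $i,v_1,\dots,v_m,j$.

Let $M$ be the $m\times m$ tridiagonal matrix with diagonal entries $2$ and adjacent entries $-1$, and put $\beta=1/(m+1)$. Then $(M^{-1})_{11}=(M^{-1})_{mm}=1-\beta$ and $(M^{-1})_{1m}=\beta$. For real $u,v$, define

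$$
\mathsf{Br}(u,v)=\mathsf N_m\big(M^{-1}(ue_1+ve_m),\,M^{-1}\big).
$$

Its density is a constant independent of $(u,v)$ times $\exp\{-F(p;u,v)/2\}$, where

$$
F(p;u,v)=p^\top Mp-2up_1-2vp_m+(1-\beta)(u^2+v^2)+2\beta uv. \tag{S5}
$$

For a large constant $c$, chosen in Step 3, set

$$
\gamma=-r/\beta,\qquad c_k^2=c^2k^{4b-5/2},\qquad g_k^2=1+(1-\beta)c_k^2.
$$

Let $(x_1,y_1)$ be centered Gaussian with precision $K$. Let the increments $\Delta x_k=x_{k+1}-x_k$ and $\Delta y_k=y_{k+1}-y_k$ be independent standard normal variables, independent of $(x_1,y_1)$. Given the two walks, draw the following variables independently for $k\ge1$:

$$
\begin{aligned}
p_k&\sim\mathsf{Br}(c_k\Delta x_k,\ \gamma y_k/c_k),&
p_k'&\sim\mathsf{Br}(\gamma x_{k+1}/c_k,\ c_k\Delta y_k),\\
a_k&\sim\mathsf N\big(g_k(x_k+x_{k+1}),1\big),&
a_k'&\sim\mathsf N\big(g_k(y_k+y_{k+1}),1\big).
\end{aligned}
$$

Place all $x_k$ at $i$, all $y_k$ at $j$, all $a_k$ at $i'$, and all $a'_k$ at $j'$. Place the $l$th coordinates of $p_k$ and $p_k'$ at $v_l$. We call $k$ the *level* of these variables, and denote the whole family by $\xi=(\xi_u)$.

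**Step 2: its precision matrix.** Consider the formal quadratic form

$$
\begin{aligned}
x_1^2+y_1^2-2rx_1y_1+\sum_{k\ge1}\Big[&(\Delta x_k)^2+(\Delta y_k)^2\\
&+F(p_k;c_k\Delta x_k,\gamma y_k/c_k)+F(p_k';\gamma x_{k+1}/c_k,c_k\Delta y_k)\\
&+\{a_k-g_k(x_k+x_{k+1})\}^2+\{a_k'-g_k(y_k+y_{k+1})\}^2\Big].
\end{aligned}\tag{S6}
$$

Each variable occurs in finitely many terms, so (S6) defines a symmetric matrix $\Lambda$ with finitely many nonzero entries in each row. Every partial sum of (S6) is the precision form of the variables occurring in it. Each row of these precision matrices eventually equals the corresponding row of $\Lambda$. Consequently,

$$
\mathsf{cov}\{(\Lambda\xi)_u,\xi_v\}=\delta_{uv},\qquad|\Lambda_{uv}|\le(\Lambda_{uu}\Lambda_{vv})^{1/2}. \tag{S7}
$$

Two cancellations occur in (S6). By (S5), the products of an $x$ and a $y$ in the $k$th summand add up to

$$
2\beta\gamma(y_k\Delta x_k+x_{k+1}\Delta y_k)=-2r(x_{k+1}y_{k+1}-x_ky_k).
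$$

These telescope against $-2rx_1y_1$, so $\Lambda$ has no entry linking an $x$ to a $y$.

Next, the increment and bridge terms contribute $g_k^2(\Delta x_k)^2$. Its cross term $-2g_k^2x_kx_{k+1}$ is canceled by the term containing $a_k$. The same holds for $y$.

Every nonzero off-diagonal entry of $\Lambda$ therefore links variables at *adjacent locations*, with levels differing by at most one. For a variable $u$ of level $k$, the definitions also give

$$
\Lambda_{uu}\,\mathsf{var}(\xi_u)=O(kc_k^2),\qquad\Lambda_{x_kx_k}\asymp\Lambda_{y_ky_k}\asymp c_k^2. \tag{S8}
$$

We also need the deterministic solutions of $\Lambda\xi=0$. The rows for $p_k,p_k',a_k,a_k'$ force these variables to equal their conditional means given the walks. The corresponding terms of (S6) then have zero gradient. The remaining rows say that the increments of both walks are constant and equal to $K(x_1,y_1)^\top$. A nonzero solution thus has at least one walk with nonzero slope. Since $\sum_kk^{-1/2}=\infty$,

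$$
\Lambda\xi=0\ \text{ and }\ \sum_kk^{-5/2}(x_k^2+y_k^2)<\infty\quad\Longrightarrow\quad\xi=0. \tag{S9}
$$

**Step 3: conditional correlation.** Let $\mathcal P$ be the $\sigma$-field generated by all increments and all $p_k,p_k'$. The increments are independent of $(x_1,y_1)$. Given the increments, $p_k$ adds $(1-\beta)\gamma^2/c_k^2$ to the precision of $y_1$, and $p_k'$ adds the same amount to that of $x_1$. By martingale convergence,

$$
\mathsf{cov}\{(x_1,y_1)\mid\mathcal P\}=(K+\epsilon I)^{-1},\qquad\epsilon=(1-\beta)\gamma^2\sum_kc_k^{-2}.
$$

The series converges because $4b-5/2>1$, and $\epsilon\to0$ as $c\to\infty$.

If $S$ avoids $i,j,i',j'$, the variables located in $S$ are $\mathcal P$-measurable. The covariance of $(x_1,y_1)$ given those variables then lies between $(K+\epsilon I)^{-1}$ and $K^{-1}$. Choose $c$ so large that every matrix in this range has correlation greater than $r_0$.

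**Step 4: embedding in $\mathbb H$.** Take an independent family for every quadruple $(i,j,i',j')$ in Step 1. For each edge, also take an independent Gaussian pair with precision $K$, placed at its endpoints and assigned level one. Let $\Lambda$ now denote the direct sum of all the precision matrices.

There is an integer $N$ such that each location carries at most $N$ variables of each level. At each location, assign to the variables $u$ of level $k$ distinct indices $\iota(u)\in\{Nk^4+1,\dots,Nk^4+N\}$. Then $\lambda_{\iota(u)}\asymp k^{-4b}$. Define the score of the curve at that location along $\phi_{\iota(u)}$ to be

$$
(\lambda_{\iota(u)}\Lambda_{uu})^{1/2}\xi_u.
$$

Along each unused $\phi_l$, take an independent $\mathsf N(0,\lambda_l)$ score. By (S8), the assigned scores of level $k$ have variance $O(k^{-3/2})$. This defines a Gaussian random element $Y$ of $\mathbb H^n$.

Define $[B_{ij}]$ to have the entry

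$$
-\Big(\frac{\lambda_{\iota(u)}}{\lambda_{\iota(v)}}\Big)^{1/2}\frac{\Lambda_{uv}}{(\Lambda_{uu}\Lambda_{vv})^{1/2}}
$$

in row $u$ and column $v\ne u$, with all other entries zero. These entries are uniformly bounded by (S7) and the restriction on levels. The number of nonzero entries in each row and column is also bounded. The $B_{ij}$ are therefore bounded operators, and they vanish unless $j\in N_i$.

The assigned scores of $Z=LY$ are $(\lambda_{\iota(u)}/\Lambda_{uu})^{1/2}(\Lambda\xi)_u$. By (S7), $Z_i$ is uncorrelated with $Y_{-i}$. Its covariance is $\Gamma$, because $\Lambda$ is diagonal within each location. Thus the law of $Y$ is compatible.

An element of $\ker L$ has zero unused scores, and its assigned scores give a solution of $\Lambda\xi=0$. By (S8), finiteness of its norm implies $\sum_kk^{-5/2}(x_k^2+y_k^2)<\infty$ in every family from Step 1. It vanishes by (S9) and the invertibility of $K$. Theorem 1 now gives uniqueness.

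Finally, suppose that neither $N_i$ nor $N_j$ is contained in $S$. If $i$ and $j$ are adjacent, use the pair attached to that edge. Otherwise, choose $i'\in N_i\setminus S$ and $j'\in N_j\setminus S$, and apply Step 3 to the corresponding family. The other families are independent of it and do not change the conditional correlation. Together with (3), this proves Theorem 5. ∎

*Proof of Corollary 2.* Suppose that two disjoint edges have no edge between them. Apply Theorem 5 with $S$ equal to the set of all other locations. The resulting law is not globally Markov.

Now suppose that there is no such pair of edges, and that $S$ separates $i$ from $j$. At least one of $i,j$ is isolated after $S$ is removed, so (3) applies. A unique compatible law is Gaussian by Theorem 1. Conditional independence of all such pairs therefore gives conditional independence of the separated sets. ∎
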